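\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UL}{\mathrm{UL}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tS}{\widetilde S}
\newcommand{\hX}{\widehat X}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Strong Approximation of Queues with Rechargeable Servers\\ in All Regimes and over All Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Erlang--S$^*$ queue, customers arrive at rate $\lambda$, are served at rate $\mu$ and abandon at rate $\theta$. After each service, the server leaves to charge with probability $p$ and returns at rate $\gamma$. We couple this queue with a planar diffusion projected onto the state rectangle. Up to any time $T$, the error is of order $\log\Lambda$ for the number of active servers and $K\log\Lambda$ for the number of customers, with exponential tails. Here $\Lambda$ is $2+(\lambda+\mu)T$ plus the initial numbers of customers and charging servers, and $K=1+\mu/(\theta+\gamma+p\mu)$. The constant is absolute, and there is no condition on the load or the number of servers. A single-server family shows that linear growth in $K$ is necessary. In the many-server scaling, with $\theta,p>0$ and an interior initial state, we deduce diffusion limits with error $\log(nT)/\sqrt n$, both away from the switching boundary and at the critical equilibrium. No coupling has an error of smaller order when $\log(nT)\le n$. In the same scaling, stationary delay probabilities as small as $\exp(-o(n^{1/3}))$ are approximated with vanishing relative error.
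\end{abstract}

\section{Introduction}

A delivery drone spends part of its day on a charger, and the more deliveries a fleet makes, the more of its drones are grounded. The capacity of the fleet is therefore a random process driven by demand. Fuentes-Quezada and Pender \cite{FP} model this feedback with the Erlang--S$^*$ queue, whose state is the number of customers $Q$ and the number of active servers $S$. Their main limit theorem \cite[Theorem 4.1]{FP} shows that the centered and scaled pair converges weakly to a linear diffusion. The theorem concerns a fixed time interval, requires the fluid path to avoid the switching boundary $q=s$, and gives no error bound. All three restrictions matter in applications. A fleet runs for many charging cycles, square-root staffing places it near the boundary, and it may be small.

The weak limit at the boundary can be read from the many-server literature. If a service and the charge that may follow it are treated as one job, then $Q+c-S$ is the number of jobs in an $M/Ph/c+M$ queue with two phases. Dai, He and Tezcan \cite{DHT} obtain piecewise Ornstein--Uhlenbeck (OU) limits for such queues, and the limit theory of Mandelbaum, Massey and Reiman \cite{MMR} also permits nondifferentiable rates. Dieker and Gao \cite{DG} prove that the limit is positive recurrent, and Dai, Dieker and Gao \cite{DDG} prove convergence of the stationary laws. Gurvich \cite{Gur} and Braverman and Dai \cite{BD} bound the error in stationary expectations. The aim of using one approximation for every load comes from the work of Gurvich, Huang and Mandelbaum \cite{GHM} on the Erlang--A queue. We do not claim the form of the boundary limit as new. Our question is how far apart the paths of the queue and the diffusion must be.

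The classical answer is due to Kurtz \cite{Kurtz}, who uses the coupling of Koml\'os, Major and Tusn\'ady (KMT) \cite{KMT} to obtain a logarithmic error on a fixed interval. The proof uses Gr\"onwall's inequality, so its constant depends on the rates and grows exponentially with the horizon. Bibbona and Sirovich \cite{BS} continue this approximation at the edge of the state space by adding jumps. The closest earlier work is that of Prodhomme \cite{Pro}, who restarts Kurtz's coupling on intervals of unit length and thereby keeps a Gaussian approximation accurate for times $\exp(o(\sqrt n))$. He considers a fixed family of rates, assumed smooth on a region containing the fluid path and an exponentially stable equilibrium, and lets the size $n$ grow. For a fluid path that converges to an equilibrium inside one face without leaving that face, the rate in our Theorem~\ref{thm:limits}(a) is essentially his. His hypotheses exclude the switching boundary and overloaded queues without abandonment, and his constants depend on the rates.

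We prove a logarithmic bound for every Erlang--S$^*$ queue and every horizon, with an absolute constant. We take the time-change coupling from Kurtz and the idea of restarting it from Prodhomme. Three further ingredients give the uniformity. The first is a polygonal norm that both branches of the drift contract, with a margin that is independent of the parameters. It plays the role of the convex sets used by Dupuis and Ishii \cite{DI} for Skorokhod maps, and of the common quadratic Lyapunov function in \cite{DG}. The second is a bound on the difference between the event counts of the two processes over a full relaxation time, however long that time is. The third is a shift of one Poisson process at each restart by the current difference in queue lengths. This shift lets us bound the error in $S$ without the factor $K$ that appears in the error in $Q$.

\subsection{Contributions of the Paper}
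\begin{enumerate}
\item A pathwise diffusion approximation for all parameters, initial states and horizons, with an absolute constant and the explicit factor $K$ (Theorem~\ref{thm:main}). A family of examples shows that the factor is needed (Theorem~\ref{thm:K}).
\item Many-server approximations with error $\log(nT)/\sqrt n$ and no condition on the switching boundary, for $\theta,p>0$ and interior initial states (Theorems~\ref{thm:additive} and~\ref{thm:limits}).
\item In the same setting, a matching lower bound for $\log(nT)\le n$, valid for every coupling (Theorem~\ref{thm:lower}).
\item A relative error bound for the stationary delay probability when $\theta,p>0$, uniform over staffing levels proportional to the arrival rate (Theorem~\ref{thm:tail}).
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:model} describes the queue and its diffusion model. Section~\ref{sec:strong} states the strong approximation. Section~\ref{sec:diffusion} applies it to many-server limits, and Section~\ref{sec:staffing} applies it to delay targets. Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{app:proofs}.

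\section{The Erlang--S\texorpdfstring{$^*$}{*} model}\label{sec:model}

\subsection{Model construction}
The parameters are $\lambda,\mu,\gamma>0$, $\theta\ge0$, $p\in[0,1]$ and the number of servers $c\ge1$. The process $X=(Q,S)$ is the Markov chain on $\mathbb Z_{\ge0}\times\{0,\dots,c\}$ that jumps from $x=(q,s)$ by $\ell_k$ at rate $r_k(x)$:
\[
\begin{array}{c|l|c|c}
k&\text{event}&\ell_k&r_k(q,s)\\\hline
1&\text{arrival}&(1,0)&\lambda\\
2&\text{departure without charging}&(-1,0)&(1-p)\mu(q\wedge s)+\theta(q-s)^+\\
3&\text{service followed by charging}&(-1,-1)&p\mu(q\wedge s)\\
4&\text{return from charging}&(0,1)&\gamma(c-s)
\end{array}
\]
The initial state is deterministic unless stated otherwise. We write $x_q,x_s$ for the coordinates of $x\in\R^2$ and $|x|=|x_q|\vee|x_s|$. The drift and the noise covariance are
\[
b(x)=\sum_k\ell_kr_k(x),\qquad \Sigma(x)=\sum_k\ell_k\ell_k^\top r_k(x),
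\]
and we define $b$ on all of $\R^2$ by this formula. On the faces $q<s$ and $q>s$ its Jacobians are
\[
J_\UL=\begin{pmatrix}-\mu&0\\-p\mu&-\gamma\end{pmatrix},\qquad
J_\OL=\begin{pmatrix}-\theta&\theta-\mu\\0&-(\gamma+p\mu)\end{pmatrix}.
\]
Let $J_a=aJ_\UL+(1-a)J_\OL$. The only nonlinearity in $b$ is $(q-s)^+$, whose difference quotients lie in $[0,1]$. Hence, for all $x,x'\in\R^2$,
\begin{equation}\label{eq:secant}
b(x)-b(x')=J_a(x-x')\quad\text{for some }a\in[0,1].
\end{equation}

\subsection{Stochastic Dynamics}
Let $\Pi(q,s)=(q^+,s^+\wedge c)$ be the projection onto $[0,\infty)\times[0,c]$. With independent Brownian motions $W_1,\dots,W_4$, consider
\begin{equation}\label{eq:Y}
dY=\sum_{k=1}^4\ell_k\Bigl[r_k(\Pi Y)\,dt+\sqrt{r_k(\Pi Y)}\,dW_k\Bigr],\qquad Y(0)=X(0).
\end{equation}
Our approximation of $X$ is $\tX=(\tQ,\tS)=\Pi Y$. Inside the rectangle, \eqref{eq:Y} is Kurtz's diffusion. Its coefficients are continuous and grow at most linearly, so a weak solution exists and every solution has finite moments \cite[Chapter 5]{EK}. Our results hold for every weak solution, and we do not need uniqueness.

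\section{Strong Approximation}\label{sec:strong}
Define
\[
K=1+\frac{\mu}{\theta+\gamma+p\mu},\qquad \Lambda(T)=2+Q(0)+c-S(0)+(\lambda+\mu)T.
\]

\begin{theorem}[Strong approximation in all regimes]\label{thm:main}
There is an absolute constant $C$ with the following property. Take any parameters, any initial state and any weak solution $Y$ of \eqref{eq:Y}. On an extension of its probability space there is an Erlang--S$^*$ queue $X$ such that, for all $T\ge0$ and $y\ge0$,
\[
\Pp\left(\sup_{t\le T}\max\left\{\frac{|Q(t)-\tQ(t)|}{K},\ |S(t)-\tS(t)|,\ |Y(t)-\tX(t)|\right\}>C\bigl(\log\Lambda(T)+y\bigr)\right)\le e^{-y}.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} contains the proof.
\end{proof}

\begin{remark}
One coupling serves all $T$ and $y$, so by the Borel--Cantelli lemma the error is almost surely $O(\log t)$ as $t\to\infty$. The queue need not be large or stable. Since $K\le1+\min\{1/p,\mu/\gamma\}$, the bound does not deteriorate as $\theta\to0$ or $\theta\to\infty$. When $p=0$ and $S(0)=c$, we may take $\gamma=\mu$, which gives $K\le2$. Thus all Erlang--A and Erlang--C queues are covered with a single constant.
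\end{remark}

The factor $K$ is large when charging is rare and slow and customers are patient. One absent server then delays many customers. The next theorem shows that $K$ cannot be replaced by a function that is $o(K)$.

\begin{theorem}[The factor $K$ is needed]\label{thm:K}
Let $c=1$, $\theta=0$, $\gamma=1$, $p=1/\mu$ and $\lambda=2\mu$, so that $K=1+\mu/2$. There is an absolute constant $\mu_0$ such that, for $\mu\ge\mu_0$, every weak solution $Y$ and every coupling of $X$ with $Y$,
\[
\lim_{T\to\infty}\Pp\left(\sup_{t\le T}|Q(t)-\tQ(t)|\ge\frac{K\log T}{200}\right)=1.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:K} contains the proof.
\end{proof}

\section{Diffusion limits over long horizons}\label{sec:diffusion}
Throughout this section, fix $\lambda,\mu,\theta,\gamma>0$, $p\in(0,1]$ and $R\ge1$. Now $c$ is a positive real number, and $x(t)=(q(t),s(t))$ is the fluid path $\dot x=b(x)$. We assume that it starts in the interior of the rectangle:
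\begin{equation}\label{eq:interior}
q(0),\ s(0),\ c-s(0)\in[1/R,R].
\end{equation}
For $n\ge2$, the queue $X^n$ has arrival rate $n\lambda$ and $c_n=nc+\beta_n\sqrt n$ servers. Put $\hX^n=(X^n-nx)/\sqrt n$. Constants in this section and the next depend only on $\lambda,\mu,\theta,\gamma,p$ and $R$, unless stated otherwise.

As in \cite{FP}, we evaluate the noise along the fluid path, but we retain both branches of the drift. Let $W$ be a planar Brownian motion, and let $U^n$ be the strong solution of
\begin{equation}\label{eq:U}
dU^n=\Bigl\{\sqrt n\bigl[b(x+U^n/\sqrt n)-b(x)\bigr]+(0,\gamma\beta_n)\Bigr\}dt+\Sigma(x)^{1/2}dW,\qquad U^n(0)=\hX^n(0).
\end{equation}

\begin{theorem}[Approximation along any interior fluid path]\label{thm:additive}
Assume \eqref{eq:interior}. There is a coupling of $X^n$ and $W$ such that, for all $T\ge1$ and $y\ge\beta_n^2+|\hX^n(0)|^2$,
\begin{equation}\label{eq:rate}
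\Pp\left(\sup_{t\le T}|\hX^n(t)-U^n(t)|>C\,\frac{\log(nT)+y}{\sqrt n}\right)\le e^{-y}.
\end{equation}
\end{theorem}
\begin{proof}
Appendix~\ref{app:additive} contains the proof.
\end{proof}

\subsection{The two faces and the critical equilibrium}
The fluid path in Theorem~\ref{thm:additive} may cross the switching boundary, approach it or remain on it. In the following two cases, $U^n$ can be replaced by a process whose law does not depend on $n$.

\begin{theorem}[Diffusion limits with a rate]\label{thm:limits}
Assume \eqref{eq:interior}. Let $|u_0|,|\beta|\le R$, and suppose that $|\hX^n(0)-u_0|+|\beta_n-\beta|\le R/\sqrt n$. Let $T\ge1$. In each case below, \eqref{eq:rate} holds for all $y\ge0$ with $U^n$ replaced by $U$, where $U(0)=u_0$.

\medskip
\noindent\textbf{(a) One face.} Here $\inf_{t\le T}|q(t)-s(t)|\ge1/R$, the Jacobian on the active face is $J$, and
\[
dU=\bigl[JU+(0,\gamma\beta)\bigr]dt+\Sigma(x(t))^{1/2}dW.
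\]

\noindent\textbf{(b) Critical equilibrium.} Here $c=\lambda/\mu+\lambda p/\gamma$, $q(0)=s(0)=\lambda/\mu$, and
\[
dU=\begin{pmatrix}-\mu(U_q\wedge U_s)-\theta(U_q-U_s)^+\\ \gamma(\beta-U_s)-p\mu(U_q\wedge U_s)\end{pmatrix}dt+\begin{pmatrix}2\lambda&p\lambda\\p\lambda&2p\lambda\end{pmatrix}^{1/2}dW.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:limits} contains the proof.
\end{proof}

Part (a) with $\beta=0$ gives a rate for \cite[Theorem 4.1]{FP}. Part (b) is the square-root staffing regime, which that theorem excludes.

\subsection{Optimality of the rate}
The rate cannot be improved by changing the coupling or by correcting the coefficients of the diffusion, provided that they keep their natural order of growth. The proof compares maximal increments over short windows, in the manner of Erd\H os and R\'enyi \cite{ER}.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:interior}, and let $\beta_n$ and $\hX^n(0)$ be bounded. Let $Z^n$ be any continuous planar process on the same probability space as $X^n$ whose first coordinate is $I^n$ or $(I^n)^+$. Suppose that, in some filtration,
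\[
dI^n=A^n\,dt+dM^n,\qquad d\langle M^n\rangle=\Gamma^n\,dt,\qquad |A^n|+\Gamma^n\le R_0(n+|Z^n|),
\]
where $M^n$ is a continuous local martingale and $R_0$ is fixed. There is $\delta>0$, depending also on $R_0$, such that for every sequence $T_n\ge1$,
\[
\Pp\Bigl(\sup_{t\le T_n}|X^n(t)-Z^n(t)|\ge\delta\min\{\log(nT_n),n\}\Bigr)\to1.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:lower} contains the proof.
\end{proof}

\begin{remark}
The theorem applies to $\tX^n$, to $nx+\sqrt nU^n$ and to $nx+\sqrt nU$. Under the hypotheses of Theorem~\ref{thm:limits} on $[0,T_n]$, it follows that couplings with $\sup_{t\le T_n}|\hX^n-U|\to0$ in probability exist if and only if $\log T_n=o(\sqrt n)$.
\end{remark}

\section{Staffing for Delay Targets}\label{sec:staffing}
An additive error bound says little about a delay target that is smaller than the error. The exponential tail in Theorem~\ref{thm:main} gives a relative bound. Bounds of this kind are known for one-dimensional chains \cite{BDF}, and for heavily overloaded single-server and load-balancing systems with abandonment \cite{WM}. The passage from a coupling to a tail ratio follows the idea of Fang and Koike \cite{FK}. Since our stationary law is not explicit, we combine it with the shift Harnack argument of Wang \cite{Wang}.

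Fix $\lambda,\mu,\theta,\gamma>0$, $p\in(0,1]$ and $R\ge1$. Let $X^n$ have arrival rate $n\lambda$ and $c_n$ servers, where $n\ge2$ and $c=c_n/n\in[1/R,R]$. Write $b^n$ for its drift and $x^*$ for the fluid equilibrium with parameters $(\lambda,c)$, given in \cite[Theorem 3.2]{FP}. Consider
\begin{equation}\label{eq:Z}
dZ^n=b^n(Z^n)\,dt+\sqrt n\,\Sigma(x^*)^{1/2}dW.
\end{equation}

\begin{theorem}[Relative error in steady state]\label{thm:tail}
Equation \eqref{eq:Z} has a unique stationary law $\pi^n$. Let $A$ be an open or closed half-plane, and put $L=1-\log\pi^n(A)$. If $L\le n/C$, then the stationary queue satisfies
\[
\left|\log\frac{\Pp(X^n(\infty)\in A)}{\pi^n(A)}\right|\le C\,\frac{\sqrt L\,(L+\log n)}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:tail} contains the proof.
\end{proof}

Take $A=\{q\ge s\}$. Suppose that the diffusion predicts the delay probability $\epsilon_n$ at a staffing level $c_n\in[n/R,Rn]$, and that $\log(1/\epsilon_n)=o(n^{1/3})$. Then the true delay probability is $\epsilon_n(1+o(1))$. This holds on both sides of the critical capacity and throughout the transition between them.

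\section{Conclusion and extensions}\label{sec:conclusion}
The diffusion \eqref{eq:Y} follows every Erlang--S$^*$ queue for all time with a logarithmic error. Outside the logarithm, the parameters enter the bound only through $K$. In particular, the switching boundary costs nothing in the order of the error.

Some questions remain. Our absolute constant is large, and we have not tried to make it numerically useful. Theorem~\ref{thm:K} shows that $K$ has the right order along one family, but it does not identify the best factor at each choice of parameters. We give no closed form for $\pi^n$. Finally, the norm in the proof is specific to the plane, so charging times with several phases would require a new construction.

\appendix
\section{Proofs and Technical Details}\label{app:proofs}
The constant $C$ may change from line to line. It is absolute in Appendices~\ref{app:norm}--\ref{app:K}.

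\subsection{A norm contracted on both faces}\label{app:norm}
Set
\[
\nu=\gamma+p\mu,\qquad \rho=\frac\mu\nu,\qquad \eta=\min\{\mu,\theta,\gamma\},\qquad \sigma=\rho\Bigl(1+\frac{\eta}{10\nu}\Bigr).
\]
Then $p\rho\le1$, $\mu(1-p\rho)=\rho\gamma$ and $\rho\le\sigma\le1.1\rho$. Define
\[
\|(q,s)\|=\max\Bigl\{|s|,\ \frac{|q-\sigma s|}{L_1},\ \frac{|q|}{L_2}\Bigr\},\qquad L_1=|1-\sigma|+0.4,\qquad L_2=2\Bigl(1+\frac\mu\theta\Bigr).
\]
The third term is omitted if $\theta=0$. This norm is the maximum of at most six linear functionals, which we call its \emph{facets}.

\begin{lemma}\label{lem:norm}
\textup{(a)} For $x=(q,s)$,
\[
|q|\le5K\|x\|,\qquad p|q|\le3\|x\|,\qquad \|x\|\le2.5(|q|+|s|),\qquad \|(q,0)\|\le3.5\|x\|.
\]
\textup{(b)} Let $\|z\|=1$, and let $f$ be a facet with $f(z)=1$. Suppose that $|x_s-z_s|\le0.01$ and $|x_q-z_q|\le0.01(1+|z_q|)$. Then $f(J_ax)\le-\eta/14$ for all $a\in[0,1]$.
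\end{lemma}

\begin{proof}
(a) We have $|q|\le\min\{L_1+\sigma,L_2\}\|x\|$ and $L_1+\sigma\le\max\{1.4,2.2\rho\}$. This gives the second bound. For the first, $L_2\le4K$ when $\theta\ge\nu$, and $\rho\le2K$ when $\theta<\nu$. The third follows from $\max\{1,\sigma\}\le2.5L_1$. The fourth follows from the third applied to $(0,s)$ and the triangle inequality.

(b) By linearity and symmetry, it suffices to treat $J_\UL$ and $J_\OL$ on three facets.

\emph{The facet $z_s=1$.} Here $x_s\ge0.99$, so $(J_\OL x)_s=-\nu x_s\le-0.99\gamma$. Also $z_q\ge\sigma-L_1=\min\{2\sigma-1.4,0.6\}$. Since $u\mapsto u-0.01(1+|u|)$ is increasing,
\[
x_q\ge\sigma-L_1-0.024\ge\min\{2\rho-3/2,0\}.
\]
If $\rho\ge3/4$, then $x_q\ge0$. Otherwise $p\mu/\gamma=p\rho/(1-p\rho)\le\rho/(1-\rho)$, and
\[
p\mu x_q\ge-\gamma\,\frac{\rho(3/2-2\rho)}{1-\rho}\ge-\frac\gamma2.
\]
The last inequality is equivalent to $(\rho-1/2)^2\ge0$. In both cases $(J_\UL x)_s=-p\mu x_q-\gamma x_s\le-0.49\gamma$.

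\emph{The facet $z_q-\sigma z_s=L_1$.} Put $d=z_q-z_s=L_1+(\sigma-1)z_s$. Then $d\ge0.4$ and $1+|z_q|\le d+2\le6d$. It follows that $x_q-x_s\ge0.9d$ and $|x|\le4d$. With $g(x)=x_q-\sigma x_s$, direct calculation gives
\begin{align*}
g(J_\UL x)&=-\rho\gamma(x_q-x_s)+\frac{\eta\rho}{10}\cdot\frac{p\mu x_q+\gamma x_s}{\nu},\\
g(J_\OL x)&=-\theta(x_q-x_s)+\frac{\eta\rho}{10}\,x_s.
\end{align*}
The first expression is at most $-\rho\gamma d/2\le-\rho\gamma/5$. We have $\rho\gamma\ge\eta\max\{1/2,\rho\}$ and $L_1\le\max\{1.4,1.1\rho\}\le2.8\max\{1/2,\rho\}$. Hence $g(J_\UL x)\le-\eta L_1/14$.

The second expression is at most $-\eta\psi(z_s)$, where
\[
\psi(u)=0.9\bigl(L_1+(\sigma-1)u\bigr)-0.1\rho(u+0.01).
\]
Now $\psi(-1)\ge0.36+0.099\rho$. If $\sigma\le1$, then $\psi(1)\ge0.259$. If $\sigma>1$, then $\psi(1)\ge1.699\sigma-1.44\ge0.259\sigma$. Each of these is at least $0.09L_1$. Since $\psi$ is affine, $g(J_\OL x)\le-0.09\eta L_1\le-\eta L_1/14$.

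\emph{The facet $z_q=L_2$, when $\theta>0$.} Here $x_q\ge0.98L_2$ and $|x_s|\le1.01$. Thus $(J_\UL x)_q\le-0.98\mu L_2$, and
\[
(J_\OL x)_q\le-0.98\theta L_2+1.01(\theta+\mu)=-0.475\theta L_2.\qedhere
\]
\end{proof}

Let $h=28/\eta$. We call the intervals $[jh,(j+1)h]$, $j\ge0$, \emph{blocks}. If $\theta=0$, there is one block, $[0,\infty)$.

\begin{lemma}\label{lem:ode}
Let $a(t)\in[0,1]$ and $E\ge0$.

\textup{(a)} Suppose that $z$ is absolutely continuous on $[0,T]$ and $\dot z=J_{a(t)}\Delta$ almost everywhere, where $|\Delta_s-z_s|\le E$ and $|\Delta_q-z_q|\le E+0.01|z_q|$. Then
\[
\|z(t)\|\le\max\{100E,\ e^{-\eta t/14}\|z(0)\|\},\qquad t\le T.
\]

\textup{(b)} Let $\theta>0$ and $\Delta(t)=\Delta(0)+\int_0^tJ_{a(u)}\Delta(u)\,du+e(t)$ on $[0,T]$. Suppose that $|e(t)-e(jh)|\le E$ whenever $t\le T$ lies in block $j$. Then
\[
\|\Delta(t)\|\le e^{-\eta t/14}\|\Delta(0)\|+230E,\qquad t\le T.
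\]
\end{lemma}

\begin{proof}
(a) The function $\|z\|$ is absolutely continuous. At almost every time its derivative is $f(\dot z)$ for a facet with $f(z)=\|z\|$. When $\|z\|>100E$, Lemma~\ref{lem:norm}(b) applies to $z/\|z\|$ and $\Delta/\|z\|$, and the derivative is at most $-\eta\|z\|/14$. The claim follows.

(b) On block $j$, apply (a) to $z=\Delta-(e-e(jh))$. Since $\|\Delta-z\|\le5E$, we get $\|\Delta(t)\|\le e^{-\eta(t-jh)/14}\|\Delta(jh)\|+105E$. Iterate, using $e^{-\eta h/14}=e^{-2}$.
\end{proof}

\subsection{Coupling tools}
We use three published results.

\emph{The KMT coupling} \cite[Chapter 7, Corollary 5.3]{EK}. A unit Poisson process $N$ and a standard Brownian motion $B$ can be coupled so that, for all $\bar u\ge2$ and $y\ge0$,
\[
\Pp\Bigl(\sup_{0\le u\le\bar u}|N(u)-u-B(u)|>C(\log\bar u+y)\Bigr)\le e^{-y}.
\]

\emph{Knight's theorem} \cite[Chapter V, Section 1]{RY}. Continuous local martingales $M_1,\dots,M_d$ that start at zero and have zero cross variations can be written as $M_k=B_k(\langle M_k\rangle)$, with independent Brownian motions $B_k$. If $\langle M_k\rangle_\infty<\infty$, then $B_k$ is continued by an auxiliary independent Brownian motion. Applying the theorem after conditioning on an event of the initial $\sigma$-field shows that $(B_k)_k$ is independent of that $\sigma$-field.

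\emph{The exponential inequality} \cite[Chapter IV, Section 3]{RY}. For a continuous local martingale $M$ with $M(0)=0$, and for $\vartheta,y>0$,
\begin{equation}\label{eq:exp}
\Pp\bigl(|M(t)|>\vartheta\langle M\rangle_t/2+y/\vartheta\text{ for some }t\bigr)\le2e^{-y}.
\end{equation}

We need the first of these on the whole line. Fix $\varepsilon=10^{-6}$.

\begin{lemma}\label{lem:kmt}
Let $B$ be a two-sided Brownian motion. As a measurable function of $B$ and an independent uniform variable, one can construct points $(\zeta_i)_{i\in\mathbb Z}$, with $\zeta_0=0$ and independent unit exponential gaps, such that $N(u)=\max\{i:\zeta_i\le u\}$ has the following property. For all $\bar u\ge2$ and $y\ge0$, with probability at least $1-e^{-y}$,
\[
|N(u)-u-B(v)|\vee|B(u)-B(v)|\le\varepsilon|u-v|+C(\log\bar u+y)\quad\text{for all }u,v\in[-\bar u,\bar u].
\]
\end{lemma}

\begin{proof}
Sample independent unit Poisson processes $N^+$ and $N^-$ from the conditional laws in the KMT coupling, given $(B(t))_{t\ge0}$ and $(-B(-t))_{t\ge0}$ respectively. Place the points of $N^+$ to the right of zero and those of $N^-$ to the left. Then $N(t)=N^+(t)$ and $|N(-t)+N^-(t)|\le1$ for $t\ge0$. This bounds $|N(u)-u-B(u)|$ on $[-\bar u,\bar u]$.

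By \eqref{eq:exp} with $\vartheta=2\varepsilon$, outside an event of probability at most $C\bar ue^{-2\varepsilon H}$ we have $|B(i+t)-B(i)|\le\varepsilon t+H$ for all $t\ge0$ and all integers $|i|\le\bar u+1$. For $v\le u$, take $i=\lfloor v\rfloor$ to get $|B(u)-B(v)|\le\varepsilon(u-v)+2H+2\varepsilon$. Choose $H=C(\log\bar u+y)$ and add the two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write
\[
V_k(t)=\int_0^tr_k(\tX)\,du,\qquad M_k(t)=\int_0^t\sqrt{r_k(\tX)}\,dW_k,\qquad O=Y-\tX,
\]
so that $Y=X(0)+\sum_k\ell_k(V_k+M_k)$. Once $X$ is constructed, we put $\Delta=X-\tX$.

\medskip
\noindent\emph{Step 1: construction of the queue.}
Apply Knight's theorem to the increments of $M_1,\dots,M_4$ over block $j$. This gives Brownian motions $B_{k,j}$ with
\[
M_k(t)-M_k(jh)=B_{k,j}\bigl(V_k(t)-V_k(jh)\bigr)
\]
on that block. Extend them to negative times by independent Brownian motions, and obtain $N_{k,j}$ from Lemma~\ref{lem:kmt} with fresh uniform variables. Let $\mathcal G_j$ be generated by the filtration of the weak solution at time $jh$ and the auxiliary variables of all earlier blocks. The four processes $N_{k,j}$ are independent of one another and of $\mathcal G_j$, and they are $\mathcal G_{j+1}$-measurable.

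Suppose that $X$ has been built on $[0,jh]$ and is $\mathcal G_j$-measurable there. Set
\[
m_j=-\lfloor\Delta_q(jh)\rfloor.
\]
Let $o_{2,j}$ be the point of $N_{2,j}$ with index $m_j$, so that $N_{2,j}(o_{2,j})=m_j$. Let $o_{k,j}=0$ for $k\ne2$. Given $\mathcal G_j$, the integer $m_j$ is fixed, and the gaps after the point with that index are independent unit exponentials. Therefore the processes $N_{k,j}(o_{k,j}+\cdot)-N_{k,j}(o_{k,j})$ are, given $\mathcal G_j$, independent unit Poisson processes. Define $X$ on block $j$, one jump at a time, by
\[
X(t)=X(jh)+\sum_k\ell_k\Bigl[N_{k,j}\Bigl(o_{k,j}+\int_{jh}^tr_k(X)\,du\Bigr)-N_{k,j}(o_{k,j})\Bigr].
\]
This is the time-change representation of the chain \cite[Chapter 6, Section 4]{EK}. Given $\mathcal G_j$, the new piece is thus an Erlang--S$^*$ queue started at $X(jh)$. By induction, $X$ has the required law on $[0,\infty)$.

\medskip
\noindent\emph{Step 2: an event of high probability.}
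Fix $T$ and $y$, and write $\Lambda=\Lambda(T)$. Let
\[
d_k=\sup_{t_0\le t\le T}\bigl[(V_k+M_k)(t_0)-(V_k+M_k)(t)\bigr].
\]
The rates $r_2(\tX)$ and $r_3(\tX)$ vanish while $Y_q<0$. The rate $r_3(\tX)$ vanishes while $Y_s<0$, and $r_4(\tX)$ vanishes while $Y_s>c$. Measuring from the start of each such excursion gives, on $[0,T]$,
\begin{equation}\label{eq:over}
-d_1\le O_q\le0,\qquad -d_4\le O_s\le d_3.
\end{equation}
By Doob's inequality, $\E d_k\le4(\E V_k(T))^{1/2}$. Taking expectations in \eqref{eq:Y} gives, for $t\le T$,
\begin{align*}
\E\tQ(t)+\E V_2(t)+\E V_3(t)&\le Q(0)+\lambda T+\E d_1\le C\Lambda,\\
\E V_4(T)&\le c-S(0)+\E V_3(T)+\E d_3\le C\Lambda.
\end{align*}
The same balance equations, without the $d_k$, bound $\E Q(t)$ and $\E\int_0^Tr_k(X)\,du$ by $C\Lambda$. Consequently $\E|o_{2,j}|=\E|m_j|\le C\Lambda$ for $jh\le T$.

At most $\Lambda$ blocks meet $[0,T]$. By Markov's inequality, with probability at least $1-e^{-y}/2$, the eight integrated rates and all these $|o_{2,j}|$ sum to at most $\bar u=C\Lambda^2e^y$. Apply Lemma~\ref{lem:kmt} to each pair $(N_{k,j},B_{k,j})$ with $jh\le T$. Apply its Brownian estimate also to the Brownian motions that represent $M_k$ on all of $[0,\infty)$. Since $\varepsilon<1$, this bounds $d_k$ when $V_k(T)\le\bar u$.

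By a union bound, there is $H=C(\log\Lambda+y)\ge1$ such that, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:good}
\sup_{t\le T}|O(t)|\le H,\qquad |N_{k,j}(u)-u-B_{k,j}(v)|\le\varepsilon|u-v|+H
\end{equation}
for all $k,j$ and all arguments $u,v$ reached by time $T$. The rest of the proof is deterministic and takes place on this event.

\medskip
\noindent\emph{Step 3: the error within one block.}
Fix a block and restrict it to $[0,T]$. Measure time from its start and drop the index $j$. Put
\[
u_k=o_k+\int_0^tr_k(X),\qquad v_k=\int_0^tr_k(\tX),\qquad w_k=u_k-v_k,\qquad e_k=N_k(u_k)-u_k-B_k(v_k).
\]
Then $w_1=0$, $|e_k|\le\varepsilon|w_k|+H$, and
\[
\Delta(t)=\Delta(0)+(m,0)+O(t)-O(0)+\sum_k\ell_k(w_k+e_k).
\]
Define
\[
z=(0,\Delta_s(0))+\sum_k\ell_kw_k=\bigl(-w_2-w_3,\ \Delta_s(0)-w_3+w_4\bigr).
\]
By \eqref{eq:secant}, $\dot z=b(X)-b(\tX)=J_{a(t)}\Delta$. Let $\bar z$, $\bar\Delta$ and $\bar w$ be the suprema over the restricted block of $\|z\|$, $\|\Delta\|$ and $|w_3|$. They are finite. Set
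\[
E=6H+2\varepsilon\bar w+2\varepsilon\bar z.
\]
The choice of $m$ gives $|\Delta_q(0)+m|\le1\le H$. Also $|w_2|\le|z_q|+|w_3|$ and $|w_4|\le|w_3|+2\bar z$. Therefore
\begin{equation}\label{eq:close}
|\Delta_q-z_q|\le E+\varepsilon|z_q|,\qquad |\Delta_s-z_s|\le E.
\end{equation}
By Lemma~\ref{lem:norm}(a), $\|\Delta-z\|\le5E+3.5\varepsilon\bar z\le7E$. In particular, $\|z(0)\|\le\|\Delta(0)\|+7E$. Lemma~\ref{lem:ode}(a) and \eqref{eq:close} now give
\begin{equation}\label{eq:block}
\bar\Delta\le\bar z+7E,\qquad \bar z\le\|\Delta(0)\|+100E,\qquad \|\Delta(t)\|\le e^{-\eta t/14}\|\Delta(0)\|+107E.
\end{equation}

\medskip
\noindent\emph{Step 4: the difference of the integrated rates.}
Since $-\ell_2+\ell_3+\ell_4=0$, the vector $z$ does not determine the $w_k$. We claim that nevertheless
\begin{equation}\label{eq:neutral}
\bar w\le6\bar z+112\bar\Delta.
\end{equation}
If $\eta=\gamma$, then $|w_4|\le\gamma h\bar\Delta=28\bar\Delta$, and $w_3=w_4+z_s(0)-z_s$. If $\eta=\mu$, then $|w_3|\le\mu h\sup p|\Delta|\le84\bar\Delta$ by Lemma~\ref{lem:norm}(a). If $\eta=\theta$, the identity $pr_2-(1-p)r_3=p\theta(q-s)^+$ gives
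\[
w_3(t)=-p\bigl(z_q(t)-z_q(0)\bigr)-p\theta\int_0^t\bigl[(Q-S)^+-(\tQ-\tS)^+\bigr]du.
\]
By Lemma~\ref{lem:norm}(a), the first term has absolute value at most $6\bar z$. The second vanishes if $\theta=0$, and otherwise has absolute value at most $4\theta h\bar\Delta=112\bar\Delta$. This proves \eqref{eq:neutral}.

\medskip
\noindent\emph{Step 5: iteration over blocks.}
From \eqref{eq:block} and \eqref{eq:neutral}, $\bar w\le118\bar z+784E$. Hence $E\le6H+238\varepsilon\bar z+1568\varepsilon E$, and so $E\le8H+300\varepsilon\bar z$. Inserting the bound on $\bar z$ from \eqref{eq:block} and using $\varepsilon=10^{-6}$ gives $E\le9H+310\varepsilon\|\Delta(0)\|$. Thus
\[
\|\Delta(t)\|\le\bigl(e^{-\eta t/14}+0.04\bigr)\|\Delta(0)\|+1000H.
\]
At the end of a complete block the coefficient is $e^{-2}+0.04<1/2$. The first block starts with $\Delta=0$. By induction, $\|\Delta\|\le2000H$ at the start of every block in $[0,T]$, and $\|\Delta\|\le3100H$ throughout $[0,T]$. The theorem follows from $|\Delta_s|\le\|\Delta\|$, $|\Delta_q|\le5K\|\Delta\|$ and \eqref{eq:good}.
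\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}\label{app:K}
\begin{proof}
Let $\tau=1.5\log T$, and call $[i,i+\tau]\subset[0,T]$ a \emph{window} if $i$ is an integer. We show that each of three events has probability tending to one. These probabilities are bounded using the marginal laws alone, so the coupling plays no role.

\emph{(i) On every window, the martingale parts of $Q$ and $Y_q$ change by at most $\mu\tau/1000$.} We have $r_1+r_2+r_3\le3\mu$. Each such increment $M$ therefore satisfies $\E e^{\vartheta M}\le e^{3\vartheta^2\mu\tau}$ for $|\vartheta|\le1$. The claim fails with probability at most $CTe^{-\mu\tau/C}$, which tends to zero if $\mu_0$ is large.

\emph{(ii) On every window, $\int(Q\wedge S)\,dt\le0.99\tau$.} Let $f(q,0)=1$ and $f(q,1)=10$, and let $\mathcal L$ be the generator of $X$. The quantity $\mathcal Lf/f+10(q\wedge s)$ equals $9$ if $s=0$, equals $9.1$ if $s=1$ and $q\ge1$, and equals $0$ at $(0,1)$. Hence
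\[
f(X(t))\exp\Bigl(10\int_0^t(Q\wedge S)\,du-9.1t\Bigr)
\]
is a supermartingale. A given window fails with probability at most $10e^{-0.8\tau}=10T^{-1.2}$, and a union bound applies.

\emph{(iii) On some window, $\tS=1$ and $\tQ>1$ throughout.} The drift of $Y_q$ is at least $\mu$, and its quadratic variation grows at rate at most $3\mu$. So $Y_q\to\infty$ almost surely. Choose a fixed $t_0$ such that $\tQ>1$ on $[t_0,\infty)$ with probability arbitrarily close to one. From $t_0$ until $\tQ\le1$, the process $Y_s$ agrees with a solution of
\[
d\xi=\bigl(1-2(\xi^+\wedge1)\bigr)dt+dB
\]
for a Brownian motion $B$. This diffusion is positive recurrent, so the number of its successive passages from $2$ down to $1$ that start by time $T/2$ grows linearly in $T$ almost surely. Above $1$ it is a Brownian motion with drift $-1$. The durations of these passages are therefore independent, with density $(2\pi t^3)^{-1/2}e^{-(1-t)^2/(2t)}$. For large $T$, each exceeds $\tau+1$ with probability at least $e^{-0.6\tau}=T^{-0.9}$. With probability tending to one, some passage that starts by $T/2$ is this long, and it contains a window.

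On the window in (iii), the increment of $\tQ=Y_q$ is at most $(\lambda-0.999\mu)\tau$, and the increment of $Q$ is at least $(\lambda-0.991\mu)\tau$. At one endpoint, $|Q-\tQ|\ge0.004\mu\tau=0.006\mu\log T$. Since $K\le\mu$ for $\mu\ge2$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}
From here on, constants depend on the fixed quantities of Section~\ref{sec:diffusion}, and the norms $\|\cdot\|$ and $|\cdot|$ are equivalent. The fluid path satisfies
\[
\lambda-(\mu\vee\theta)q\le\dot q\le\lambda-\theta(q-c)^+,\qquad \dot s\ge\gamma c-\nu s,\qquad \frac{d}{dt}(c-s)=p\mu(q\wedge s)-\gamma(c-s).
\]
Together with \eqref{eq:interior}, these give
\begin{equation}\label{eq:inside}
q(t),\ s(t),\ c-s(t)\in[1/C,C]\qquad\text{for all }t\ge0.
\end{equation}
Let $r^n_k$, $b^n$, $\tX^n$, $M_k$ and $O$ refer to the $n$th system, coupled as in Theorem~\ref{thm:main}. Note that $b^n(z)=nb(z/n)+(0,\gamma\beta_n\sqrt n)$, and that $b^n$ satisfies \eqref{eq:secant}.

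\begin{lemma}\label{lem:fluid}
Let $T\ge1$, $y\ge\beta_n^2$, $H=\log(nT)+y$ and $G=\sqrt{nH}+H$. Suppose that $|X^n(0)|\le R'(n+y)$. With probability at least $1-e^{-y}/2$, for all $t\le T$,
\[
|X^n-\tX^n|+|O|\le CH,\qquad |\tX^n(t)-nx(t)|\le Ce^{-\eta t/14}|X^n(0)-nx(0)|+CG.
\]
Here $C$ also depends on $R'$.
\end{lemma}

\begin{proof}
Since $\log\Lambda(T)\le CH$, the first bound is Theorem~\ref{thm:main}. The process $\Delta=\tX^n-nx$ has the form in Lemma~\ref{lem:ode}(b), with
\[
e(t)=\sum_k\ell_kM_k(t)-O(t)+(0,\gamma\beta_n\sqrt n\,t).
\]
Let $D=\sup_{t\le T}|\Delta(t)|$. Within a block and before $T$, each $\langle M_k\rangle$ increases by at most $C(n+H+D)$. Apply \eqref{eq:exp} on each of the at most $CT$ blocks, with $\vartheta=\varepsilon_1\min\{1,\sqrt{H/n}\}$ and $\varepsilon_1\le1$. With the required probability, the block increments of $e$ are at most $CG/\varepsilon_1+C\vartheta D$. Hence
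\[
|\Delta(t)|\le Ce^{-\eta t/14}|\Delta(0)|+CG/\varepsilon_1+C\vartheta D.
\]
Fix $\varepsilon_1$ with $C\varepsilon_1\le1/2$. Taking the supremum gives $D\le C(n+H)$, and therefore $\vartheta D\le CG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
The hypothesis on $y$ gives $|X^n(0)-nx(0)|\le\sqrt{ny}\le G$. Lemma~\ref{lem:fluid} therefore applies, and $|\tX^n-nx|\le CG$ on its event.

Merge the two horizontal noises by setting $\ell_0=(1,0)$ and $r_0=r_1+r_2$. By L\'evy's characterization, $M_1-M_2=\int\sqrt{r_0^n(\tX^n)}\,dW_0$, where $W_0,W_3,W_4$ are independent Brownian motions. Let $Z$ solve
\[
dZ=b^n(Z)\,dt+\sum_{k\in\{0,3,4\}}\ell_k\sqrt{nr_k(x)}\,dW_k,\qquad Z(0)=X^n(0).
\]
The noise term equals $\sqrt n\,\Sigma(x)^{1/2}dW$ for a planar Brownian motion $W$. Thus $Z=nx+\sqrt nU^n$.

The difference $\tX^n-Z$ has the form in Lemma~\ref{lem:ode}(b), starts at zero, and has
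\[
e=-O+\sum_{k\in\{0,3,4\}}\ell_k\int\Bigl(\sqrt{r_k^n(\tX^n)}-\sqrt{nr_k(x)}\Bigr)dW_k.
\]
On the event of Lemma~\ref{lem:fluid}, $|r^n_k(\tX^n)-nr_k(x)|\le CG$. By \eqref{eq:inside}, $nr_k(x)\ge n/C$ for these three values of $k$. Since $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}$, each squared integrand is at most
\[
C\min\{G,G^2/n\}\le CH.
\]
The last step uses the second term when $H\le n$ and the first when $H>n$. By \eqref{eq:exp} with $\vartheta=1$, the block increments of $e$ are at most $CH$, outside a further event of probability at most $e^{-y}/2$. Lemma~\ref{lem:ode}(b) gives $|\tX^n-Z|\le CH$. Hence $|X^n-Z|\le CH$ on $[0,T]$, and we divide by $\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
\begin{proof}
We have $\beta_n^2+|\hX^n(0)|^2\le8R^2$. Adding this constant to $y$ removes the restriction on $y$ in Theorem~\ref{thm:additive}. By Lemma~\ref{lem:ode}(b), replacing $(u_0,\beta)$ by $(\hX^n(0),\beta_n)$ changes $U$ by at most $C/\sqrt n$, uniformly in time. We make this replacement.

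In case (b), $x$ is constant and lies on the diagonal. The functions $q\wedge s$ and $(q-s)^+$ are positively homogeneous, so \eqref{eq:U} is exactly the stated equation. Thus $U=U^n$.

In case (a), the preceding proof gives $\sqrt n|U^n|\le CG$ on its event. Suppose that $H\le n/C_0$, with $C_0$ large. Then $x+U^n/\sqrt n$ stays on the same face as $x$ up to time $T$. So $U^n$ solves the linear equation, and $U^n=U$ on $[0,T]$.

If $H>n/C_0$, then $G\le CH$, and so $|\hX^n|\le CH/\sqrt n$. By \eqref{eq:exp} with $\vartheta=\sqrt H$ and Lemma~\ref{lem:ode}(b), also $|U|\le C\sqrt H\le CH/\sqrt n$ on $[0,T]$ with probability at least $1-e^{-y}$. Use the triangle inequality, and increase $y$ by $\log2$ to absorb the second exceptional event.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
By shortening $T=T_n$, we may assume that $L=\log(nT)\le n$. Lemma~\ref{lem:fluid} with $y=n$ shows that the event $\mathcal E=\{\sup_{t\le T}|X^n(t)|\le C_1n\}$ has probability tending to one. While $Q^n\le(C_1+1)n$, the total jump rate is at most $C_2n$. For a constant $a\ge e(1\vee\lambda)$ chosen below, set
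\[
\delta_0=\frac1{4(\log(a/\lambda)+C_2)},\qquad k=\lfloor\delta_0L\rfloor,\qquad \tau=\frac{k}{an}.
\]
For large $n$, we have $\delta_0L/2\le k\le n$, and the number of windows $[i\tau,(i+1)\tau]\subset[0,T]$ lies between $e^{L/2}$ and $ae^L$.

Call a window a \emph{burst} if it contains exactly $k$ arrivals and no other event. Given the past, a window that starts with $Q^n\le C_1n$ is a burst with probability at least
\[
e^{-C_2n\tau}\frac{(n\lambda\tau)^k}{k!}\ge e^{-C_2k}(\lambda/a)^k\ge e^{-L/4}.
\]
The probability that $\mathcal E$ occurs without a burst is thus at most $\exp(-e^{L/4})$, which tends to zero.

Suppose that $\mathcal E$ occurs, that there is a burst, and that $\sup_{t\le T}|X^n-Z^n|\le k/4$. Then $|A^n|+\Gamma^n\le C_3n$ on $[0,T]$, where $C_3$ does not depend on $a$. Over the burst, $Z^n_q$ increases by at least $k/2$, and hence so does $I^n$. If $a\ge4C_3$, the drift contributes at most $k/4$. So $M^n$ increases by at least $k/4$, while $\langle M^n\rangle$ increases by at most $C_3k/a$.

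By \eqref{eq:exp}, this last event has probability at most $2\exp(-ak/(32C_3))$ for a given window. Since $a\delta_0\to\infty$ as $a\to\infty$, we can choose $a$ with $a\delta_0\ge128C_3$. The sum over windows is then at most $2ae^{-L}$, which tends to zero. The theorem holds with $\delta=\delta_0/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
\begin{proof}
If $c\ge\lambda/\mu+\lambda p/\gamma$, then $x^*=(\lambda/\mu,c-\lambda p/\gamma)$. Otherwise $s^*=\gamma c/\nu$ and $s^*\le q^*\le c+\lambda/\theta$. So the constant fluid path $x^*$ satisfies \eqref{eq:interior} after $R$ is enlarged, and $\Sigma(x^*)$ is uniformly positive definite. We use the results of Section~\ref{sec:diffusion} with $\beta_n=0$.

By Lemma~\ref{lem:ode}(b), two solutions of \eqref{eq:Z} with the same noise satisfy
\begin{equation}\label{eq:sync}
\|Z(t)-Z'(t)\|\le e^{-\eta t/14}\|Z(0)-Z'(0)\|.
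\end{equation}
The same lemma gives $\E\|Z(h)-nx^*\|\le e^{-2}\E\|Z(0)-nx^*\|+C\sqrt n$. The contraction principle in the Wasserstein distance yields a stationary law $\pi^n$ whose first moment is at most $Cn$. By \eqref{eq:sync}, it is the only stationary law.

\medskip
\noindent\emph{Step 1: coupling the stationary laws.}
Let $0\le y\le n$ and $H=\log n+y$. We construct a coupling with
\begin{equation}\label{eq:stat}
\Pp\bigl(|X^n(\infty)-Z^n(\infty)|>CH\bigr)\le4e^{-y}.
\end{equation}
The queue length decreases at rate at least $\theta(Q^n-c_n)^+$, so the queue is positive recurrent. Balancing the flow between consecutive levels gives
\[
n\lambda\,\Pp(Q^n(\infty)=i)\ge\theta(i+1-c_n)\,\Pp(Q^n(\infty)=i+1).
\]
Thus $\E|X^n(\infty)|\le Cn$ and $\Pp(|X^n(\infty)|>Cn)\le e^{-n}$.

Start $X^n$ in its stationary law, and let $T=C_0n$ with $C_0$ large. Condition on $X^n(0)$ and apply Lemma~\ref{lem:fluid} at time $T$. This gives $\Pp(|\hX^n(T)|^2>CH)\le2e^{-y}$. By stationarity, the same holds at time zero. Next apply Theorem~\ref{thm:additive}, conditionally on $X^n(0)$ and with $CH$ in place of $y$. It gives a solution $Z$ of \eqref{eq:Z} with $Z(0)=X^n(0)$ and
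\[
\Pp(|X^n(T)-Z(T)|>CH)\le3e^{-y}.
\]
Let $Z'$ have the same noise and an independent initial state with law $\pi^n$. By \eqref{eq:sync} and Markov's inequality, $\Pp(|Z(T)-Z'(T)|>1)\le Cne^{-\eta T/14}\le e^{-n}$. The pair $(X^n(T),Z'(T))$ proves \eqref{eq:stat}.

\medskip
\noindent\emph{Step 2: translating a set.}
For a Borel set $A$, let $g(A)=\sqrt{-\log\pi^n(A)}$. We claim that
\begin{equation}\label{eq:shift}
g(A+v)\ge g(A)-C|v|/\sqrt n\qquad\text{for all }v\in\R^2.
\end{equation}
Let $Z$ be stationary. On $[0,1]$, the process $Z(t)+tv$ solves \eqref{eq:Z} with $dW$ replaced by $dW+\varphi\,dt$, where
\[
\varphi=\bigl(n\Sigma(x^*)\bigr)^{-1/2}\bigl[v+b^n(Z)-b^n(Z+tv)\bigr].
\]
The Euclidean length of $\varphi$ is at most $\alpha=C|v|/\sqrt n$. Let $D$ be the stochastic exponential of $-\int\varphi\cdot dW$ at time $1$. By Girsanov's theorem and H\"older's inequality, for $r>1$,
\[
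\pi^n(A+v)=\E\bigl[D\,\mathbf 1\{Z(1)\in A\}\bigr]\le e^{(r-1)\alpha^2/2}\,\pi^n(A)^{1-1/r}.
\]
If $\alpha/\sqrt2<g(A)<\infty$, choose $r=\sqrt2\,g(A)/\alpha$. The right side becomes $\exp\{-(g(A)-\alpha/\sqrt2)^2\}$, which proves \eqref{eq:shift}. The other cases are immediate. Applying \eqref{eq:shift} to $A+v$ and $-v$ gives the corresponding upper bound on $g(A+v)$.

\medskip
\noindent\emph{Step 3: the ratio.}
Let $A$ be a half-plane with $L\le n/C$. Since $L\ge1$, this also forces $n\ge C$. Take $y=4L+\log n$, which is at most $n$. By \eqref{eq:stat}, there are translates $A^-\subset A\subset A^+$, by vectors of length at most $C(L+\log n)$, such that
\[
\pi^n(A^-)-4e^{-y}\le\Pp(X^n(\infty)\in A)\le\pi^n(A^+)+4e^{-y}.
\]
By Step 2, $|g(A^\pm)-g(A)|\le d$, where $d=C(L+\log n)/\sqrt n$. If the constant in $L\le n/C$ is large enough, then $d\le\sqrt L$. Since $g(A)\le\sqrt L$, we get
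\[
\left|\log\frac{\pi^n(A^\pm)}{\pi^n(A)}\right|\le3d\sqrt L,\qquad \pi^n(A^\pm)\ge e^{-4L}=ne^{-y}.
\]
The logarithm in the theorem therefore has absolute value at most $3d\sqrt L+8/n$, which is the stated bound.
\end{proof}

\end{document}
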